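\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LiiP}{\mathrm{LiiP}}
\newcommand{\LiP}{\mathrm{LiP}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\is}{\mathrm{is}}
\newcommand{\suc}{\mathsf{s}}
\newcommand{\sign}[2]{\{\![#1]\!\}_{#2}}
\newcommand{\kn}[2]{#1\,\mathsf{k}\,#2}
\newcommand{\pf}[4]{#1\mathbin{::_{#3}^{#4}}#2}
\newcommand{\acc}[3]{R_{#1,#2}^{#3}}

\begin{document}
\title{Logics between Instant and Persistent Interactive Proofs\\
\Large (Formal Limits of Partial Persistence)}
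\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer obtains his logic of persistent interactive proofs (LiP) from his logic of instant interactive proofs (LiiP) by adding one axiom schema, \emph{proof extension}, and calls the extension minimal. We prove limits to sharpening this reconstruction and its proof system, for two or more agents and for messages built from names by pairing and signing.

First, no proper extension of LiiP is minimal under inclusion. Second, the law that a revoked proof stays revoked is strictly weaker than proof extension, although both define the same frames with finite data bases. Deciding whether this law and finitely many given special cases of proof extension yield LiP is $\Pi^0_2$-complete. Third, for every logic from LiiP to LiP, the schematic laws of Kramer's deducibility relation, which are the admissible rules, are not recursively enumerable. For LiiP and LiP themselves, this holds already for laws with one premise, two formula metavariables, two S4-modalities, and no atomic propositions. With one agent, both logics are S4 and their laws are decidable.
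\end{abstract}

\section{Introduction}
This paper is about the modal logics that lie between Kramer's logic of \emph{instant} interactive proofs (LiiP) \cite{LiiP} and his logic of \emph{persistent} interactive proofs (LiP) \cite{LiP}. In both, $\pf{M}{\phi}{c}{\C}$ says that the message $M$ can prove $\phi$ to the agent $c$, subject to review by the community $\C$. Further data may defeat an instant proof but never a persistent one. By \cite[Theorem~4]{LiiP}, LiP results from LiiP by adding the schema
\[
(\pf{M}{\phi}{c}{\C})\to\pf{(M,M')}{\phi}{c}{\C}\qquad\text{(proof extension).}
\]

Our goal is to find out how much sharper this picture can be made. The extension is minimal in the informal sense of needing a single schema. Is it minimal in strength? Could weaker laws replace proof extension, and could we recognise them?

A related question concerns the proof system. Deducibility is defined in \cite[Proposition~1]{LiiP} by letting $\Phi\vdash_{\LiiP}\phi$ mean that $\Phi\subseteq\LiiP$ implies $\phi\in\LiiP$. Deducible laws are then stated as schemas, some of which have premises. The Hilbert-style system generates every instance of the premise-free laws. Can it be improved to a calculus that generates all the schematic laws?

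\subsection{Contribution}\label{sec:contribution}
We make three technical contributions. Each assumes at least two agents and the base message language of \cite{LiiP}, in which application-specific data are left blank.
\begin{enumerate}
\item LiiP has \emph{no minimal proper extension} (Theorem~\ref{thm:minimal}).
\item Proof extension can be weakened to a law of \emph{final revocation} without changing the frames with finite data bases. Yet continuum many logics lie between the weakened logic and LiP, among them an undecidable one given by finitely many schemas. Whether finitely many special cases of proof extension close the gap is \emph{$\Pi^0_2$-complete} (Theorem~\ref{thm:collapse}). So neither success nor failure is semi-decidable.
\item For \emph{every} logic from LiiP to LiP, the set of deducible laws is \emph{$\Pi^0_1$-hard}, so that no effective calculus generates it (Theorem~\ref{thm:laws}). For LiiP and LiP, two nested S4-modalities and two metavariables suffice, without any atomic proposition.
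\end{enumerate}
The second and third results fail for one agent (Proposition~\ref{prop:one}).

The third result builds on the counter-machine encoding of Wolter and Zakharyaschev \cite{WZ}, which relies on a universal modality and on non-trivial variable-free formulas. Our two-modality fragment has neither, and the work lies in doing without them.

\subsection{Roadmap}
Section~\ref{sec:logics} recalls LiiP and supplies the frame constructions used later. Section~\ref{sec:extensions} treats the extensions of LiiP, and Section~\ref{sec:laws} their deducible laws. Related work is discussed in the conclusion. The two longer proofs are in the appendix.

\section{Logics of instant interactive proofs}\label{sec:logics}
Fix a finite set $\A$ of agents. Except in Proposition~\ref{prop:one}, it contains two fixed distinct agents $a$ and $b$. The letters $c,d$ range over $\A$, and $\C,\C'$ over its subsets.

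\begin{definition}[Language, axioms, and rules \cite{LiiP}]
Messages $M\in\M$ and formulas $\phi$ are given by
\[
M::=c\mid(M,M)\mid\sign{M}{c},\qquad
\phi::=P\mid\kn{c}{M}\mid\neg\phi\mid\phi\land\phi\mid\pf{M}{\phi}{c}{\C},
\]
where $P$ ranges over ordinary propositional variables and the atom $\kn{c}{M}$ reads ``$c$ knows $M$''. LiiP is the least set that contains the classical tautologies and
\begin{itemize}
\item $\kn{c}{c}$,\quad $\kn{c}{M}\to\kn{c}{\sign{M}{c}}$,\quad $\kn{c}{\sign{M}{d}}\to\kn{c}{(M,d)}$,\\
$(\kn{c}{M}\land\kn{c}{M'})\leftrightarrow\kn{c}{(M,M')}$\quad(term axioms)
\item $(\pf{M}{(\phi\to\psi)}{c}{\C})\to((\pf{M}{\phi}{c}{\C})\to\pf{M}{\psi}{c}{\C})$\quad(Kripke's law)
\item $(\pf{M}{\phi}{c}{\C})\to(\kn{c}{M}\to\phi)$\quad(epistemic truthfulness)
\item $(\pf{(M,d)}{\phi}{c}{\C})\to\pf{\sign{M}{c}}{(\kn{c}{M}\land\pf{M}{\phi}{c}{\C})}{d}{\C\cup\{c\}}$ for $d\in\C\cup\{c\}$\\(nominal peer review)
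\item $(\pf{M}{\phi}{c}{\C\cup\C'})\to\pf{M}{\phi}{c}{\C}$\quad(group decomposition)
\end{itemize}
and that is closed under \emph{modus ponens}, necessitation for each modality, and \emph{epistemic bitonicity}: from $\kn{c}{M}\leftrightarrow\kn{c}{M'}$ infer $(\pf{M}{\phi}{c}{\C})\leftrightarrow\pf{M'}{\phi}{c}{\C}$.
\end{definition}

By a \emph{logic} we mean a superset of LiiP that is closed under these rules and under substitution for ordinary variables. We write $L\oplus\Gamma$ for the least logic containing $L$ and all instances of the schemas $\Gamma$. As in \cite[Theorem~4]{LiiP}, LiP is LiiP $\oplus$ proof extension.\footnote{Later revisions of \cite{LiP} have an additional axiom of proof consistency. We use the version reconstructed in \cite{LiiP}.}

Let $\cl_c(D)$ be the closure of $D\cup\{c\}$ under the operations of the term axioms: pairing, unpairing, signing by $c$, and passing from $\sign{M}{d}$ to $(M,d)$. It contains all subterms of members of $D$. By bitonicity, messages with the same $\cl_c$-closure are interchangeable as proofs to $c$.

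\begin{definition}[Frames {\cite[Definition~5]{LiiP}}]
A \emph{frame} has a set of states, a data base $\mathrm{msgs}_c(s)\subseteq\M$ for each agent $c$ and state $s$, and a relation $\acc{M}{c}{\C}$ for each \emph{index} $(M,c,\C)$. Agent $c$ \emph{knows} $M$ in $s$ when $M\in\cl_c(\mathrm{msgs}_c(s))$, and $M\equiv_cM'$ means that $c$ knows $M$ and $M'$ in the same states. We require:
\begin{enumerate}
\item[F1.] if $\C\subseteq\C'$ then $\acc{M}{c}{\C}\subseteq\acc{M}{c}{\C'}$;
\item[F2.] if $M\equiv_cM'$ then $\acc{M}{c}{\C}=\acc{M'}{c}{\C}$;
\item[F3.] if $c$ knows $M$ in $s$ then $s\,\acc{M}{c}{\C}\,s$;
\item[F4.] if $s\,\acc{\sign{M}{d}}{c}{\C}\,s'$ then $d$ knows $M$ in $s'$;
\item[F5.] if $d\in\C\cup\{c\}$ and $s\,\acc{\sign{M}{c}}{d}{\C\cup\{c\}}\,s'\,\acc{M}{c}{\C}\,s''$ then $s\,\acc{(M,d)}{c}{\C}\,s''$.
\end{enumerate}
A frame is \emph{persistent} when $\acc{(M,M')}{c}{\C}\subseteq\acc{M}{c}{\C}$ always holds. A \emph{model} adds a valuation of the ordinary variables. The atom $\kn{c}{M}$ is true where $c$ knows $M$, and each modality is the box of its relation.
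\end{definition}

Data bases are declared finite in \cite[Definition~3]{LiiP}, but the canonical model of that paper has infinite ones. We allow infinite data bases unless we say otherwise.

\begin{fact}[Adequacy {\cite[Theorem~3, Corollary~5, Appendix~A]{LiiP}}]\label{fact:adequacy}
The formulas valid in a frame form a logic, which contains LiP if the frame is persistent. The canonical model of LiiP refutes each non-theorem of LiiP at some state. The same holds for LiP, whose canonical frame is persistent.
\end{fact}

Each $\acc{a}{a}{\C}$ is a preorder. It is reflexive by F3, and transitive by F1, F2, and F5, because $a\equiv_a\sign{a}{a}\equiv_a(a,a)$. We put
\[
\Box\phi:=\pf{a}{\phi}{a}{\emptyset},\qquad
\blacksquare\phi:=\pf{a}{\phi}{a}{\{b\}},
\]
with duals $\Diamond$ and $\blacklozenge$. A state \emph{sees} its $\Box$-successors and \emph{reaches} its $\blacksquare$-successors. By F1, it reaches whatever it sees.

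Let $\sig_c(M)$ be the set of subterms of $M$ of the form $\sign{N}{d}$ with $d\neq c$. Then
\begin{equation}\label{eq:sig}
M\in\cl_c(\A\cup D)\quad\text{if and only if}\quad
\sig_c(M)\subseteq\textstyle\bigcup_{N\in D}\sig_c(N).
\end{equation}
Indeed, the right-hand condition holds on $\A\cup D$ and is preserved by the closure operations, and the converse follows by induction on $M$.

\begin{lemma}[Static frame]\label{lem:static}
Take as states all sets $D\subseteq\M$, give every agent the data base $\A\cup D$ in $D$, and let $\acc{M}{c}{\C}$ consist of the loops at the states where $c$ knows $M$. This is a persistent frame. In any frame that has states with these data bases, $M\equiv_cM'$ implies $\sig_c(M)=\sig_c(M')$.
\end{lemma}
\begin{proof}
F1--F3 and persistence are immediate. F5 holds because everybody knows all names. For F4, let $c$ know $\sign{M}{d}$ in $D$. If $d=c$ then $d$ knows $M$. Otherwise, by \eqref{eq:sig}, $\sign{M}{d}$ is a subterm of a member of $D$, and again $d$ knows $M$. For the last claim, apply \eqref{eq:sig} to $D=\{M\}$ and $D=\{M'\}$.
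\end{proof}

\begin{lemma}[Grafting]\label{lem:graft}
Take a frame with state set $S$ and a non-empty set $W$ of new states. Let ${\le_0}\subseteq{\le_1}\subseteq W\times(W\cup S)$ be transitive relations that are reflexive on $W$. Then there is a frame on $S\cup W$, persistent if the given one is, such that:
\begin{enumerate}
\item old states keep their data bases and successors;
\item a state $w\in W$ sees exactly the $w'\in W$ with $w\le_0w'$ and the states seen by some $e\in S$ with $w\le_0e$;
\item the same holds for reaching and $\le_1$.
\end{enumerate}
In particular, however a valuation is extended to $W$, truth at old states is unchanged.
\end{lemma}
\begin{proof}
Give new states empty data bases. For an index $I=(M,c,\C)$, let $\le_I$ be $\le_0$ if $\C\subseteq\{c\}$ and $\le_1$ otherwise. For $w\in W$, put $w\,R_I\,v$ when
\begin{itemize}
\item $v\in W$, $w\le_Iv$, and $M\in\cl_c(\emptyset)$; or
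\item $w\le_Ie\,R_I\,v$ for some $e\in S$.
\end{itemize}
Claims 1--3, F1, F3, and the preservation of persistence are immediate. If $M\equiv_cM'$ in the new frame, then this holds in the old frame, and $M\in\cl_c(\emptyset)$ iff $M'\in\cl_c(\emptyset)$. This gives F2. Next, $\sign{M}{d}\in\cl_c(\emptyset)$ forces $d=c$ and $M\in\cl_c(\emptyset)$, which gives F4.

The three indices in F5 have the same relation $\le_I$. Let $s$ be new. If $s'$ is old, apply F5 at the state $e$ that witnesses the first edge. If $s'$ is new, then $d=c$ and $s\le_Is'$. Transitivity of $\le_I$ gives $s\,\acc{M}{c}{\C}\,s''$, and $M\equiv_c(M,c)$.
\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
Take a frame that contains the static frame. For each state $s$, let $\F_s$ be a set of messages unknown to $a$ in $s$, such that membership of $M$ in $\F_s$ depends only on $\sig_a(M)$. For each $s$, delete all edges leaving $s$ with an index $(M,a,\C)$ such that $M\in\F_s$ and $\C\subseteq\{a\}$. The result is a frame.
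\end{lemma}
\begin{proof}
F1, F3, and F4 clearly survive, and F2 does by Lemma~\ref{lem:static}. If the edge demanded by F5 has been deleted, then $c=d=a$, $\C\subseteq\{a\}$, and $(M,a)\in\F_s$. Hence $\sign{M}{a}\in\F_s$, and the first edge in the hypothesis of F5 has been deleted too.
\end{proof}

The \emph{rooted frame} results from grafting one state $r$ onto the static frame, with ${\le_0}={\le_1}=\{(r,r),(r,\M)\}$. It is persistent. Its only edges other than loops go from $r$ to the state $\M$, and there is one for every index.

\section{LiP among the extensions of LiiP}\label{sec:extensions}
We first show that no choice of axioms gives an extension of minimal strength.

\begin{theorem}[Non-minimality]\label{thm:minimal}
For every logic $L\supsetneq\LiiP$ there is a logic strictly between $\LiiP$ and $L$.
\end{theorem}
\begin{proof}
Pick $\phi\in L\setminus\LiiP$ and a message $G=\sign{N}{b}$ that occurs nowhere in $\phi$. Put $\psi:=\neg(\kn{a}{G})\to\pf{G}{\bot}{a}{\emptyset}$. This formula fails at $r$ in the rooted frame, so $\psi\notin\LiiP$. Graft onto the canonical model a state that sees a state refuting $\phi$ and a state refuting $\psi$. This shows that $\Box\phi\lor\Box\psi\notin\LiiP$.

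The disjoint union of the canonical and the static frame is a frame, since $\equiv_c$ only becomes finer. Prune it with $\F_s=\{M\mid G\in\sig_a(M)\}$ where $a$ does not know $G$, and $\F_s=\emptyset$ elsewhere. The logic $L'$ of the pruned frame contains $\psi$. It omits $\phi$, because no relation mentioned in $\phi$ has changed. So the logic $L\cap L'$ contains $\Box\phi\lor\Box\psi$ and omits $\phi$.
\end{proof}

We now turn to logics very close to LiP. Revocable credentials are one of the intended applications of LiiP \cite[Appendix~B]{LiiP}. They suggest the requirement that once $M'$ has defeated the proof $M$, no further data $M''$ can reinstate it.

\begin{definition}[Partial persistence]
\emph{Final revocation} ($\FR$) is the schema
\[
\bigl((\pf{M}{\phi}{c}{\C})\land(\pf{((M,M'),M'')}{\phi}{c}{\C})\bigr)\to\pf{(M,M')}{\phi}{c}{\C}.
\]
A \emph{pattern} is a message term that may contain message metavariables $X,Y,Z,\dots$ A \emph{special case} of proof extension is a schema $(\pf{T}{\phi}{c}{\C})\to\pf{(T,T')}{\phi}{c}{\C}$ with patterns $T,T'$, fixed $c$ and $\C$, and arbitrary $\phi$. We write $T\leadsto T'$ for the finitely many special cases with these patterns and $c=a$.
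\end{definition}

All instances of these schemas belong to LiP.

\begin{proposition}[Finite data bases]\label{prop:finite}
A frame with finite data bases validates $\FR$ if and only if it is persistent.
\end{proposition}
\begin{proof}
Persistent frames validate LiP and hence $\FR$. Conversely, suppose that $(s,u)$ is in $\acc{(M,M')}{c}{\C}$ but not in $\acc{M}{c}{\C}$. By \eqref{eq:sig} and finiteness, some $M''$ is unknown to $c$ in $u$. An edge with index $(N,c,\C)$ ends where $c$ knows $N$, by F2, F4, and $N\equiv_c\sign{N}{c}$. So no edge with index $(((M,M'),M''),c,\C)$ ends in $u$. A variable that is false exactly at $u$ refutes $\FR$ at $s$.
\end{proof}

Deductively, the two laws are far apart. To show this we use \emph{counter machines} with $k\geq1$ counters and labels $0,\dots,h$. Each label $l<h$ carries one instruction. It either increments a counter and jumps to $l'$, or tests a counter, jumping to $l''$ if it is zero and otherwise decrementing it and jumping to $l'$. A \emph{configuration} is any $(l,n_1,\dots,n_k)\in\mathbb{N}^{k+1}$, and it is halting when $l\geq h$. A machine is \emph{mortal} when it halts from every configuration. The next lemma is known (cf.\ \cite{KS}), and we recall the argument.

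\begin{lemma}[Mortality]\label{lem:mortal}
Mortality of counter machines is $\Pi^0_2$-hard.
\end{lemma}
\begin{proof}
Given a machine $Q$, build a machine with special counters $n,m$ that repeats the following round. It increments $m$ and clears all counters except $n$ and $m$. It copies $n$ to the input of $Q$ and $m$ to a clock. It then simulates $Q$, decrementing the clock at each step, until $Q$ halts or the clock is zero. It halts in the first case and starts a new round in the second.

Every inner loop decreases a counter, so from any configuration the machine halts or arrives at the start of a round. From there it halts iff $Q$ halts on the current value of $n$. So it is mortal iff $Q$ halts on all inputs, which is a $\Pi^0_2$-complete property.
\end{proof}

\begin{theorem}[Complexity of reconstructing LiP]\label{thm:collapse}
Let $L_0:=\LiiP\oplus\FR$.
\begin{enumerate}
\item There are continuum many logics between $L_0$ and $\LiP$.
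\item Given a finite set $\Gamma$ of special cases of proof extension, deciding whether $L_0\oplus\Gamma=\LiP$ is $\Pi^0_2$-complete.
\item For some such $\Gamma$, the logic $L_0\oplus\Gamma$ is undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Counter-models.} For a set $H$ of messages signed by $b$ and a member $G\in H$, put
\[
\F(G,H):=\{M\mid G\in\sig_a(M)\subseteq H\}.
\]
Prune the rooted frame with $\F_r=\F(G,H)$ and nothing else. Only edges from $r$ to $\M$ disappear. If $M$ and $((M,M'),M'')$ belong to $\F(G,H)$, then so does $(M,M')$. Hence
$\acc{(M,M')}{c}{\C}\subseteq\acc{M}{c}{\C}\cup\acc{((M,M'),M'')}{c}{\C}$ always holds, and the frame validates $\FR$. It also validates proof extension for all agents other than $a$. For messages $M,M'$, we have:
\begin{equation}\label{eq:valid}
M\leadsto M'\text{ is valid, unless }M\in\F(G,H)\text{ and }(M,M')\notin\F(G,H).
\end{equation}
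In the excepted case, the instance with $\C=\emptyset$ and $\phi=\bot$ fails at $r$.

Write $\suc(M):=\sign{M}{a}$ and $\bar n:=\suc^n(a)$. For Claim~1, consider the laws $\sign{\bar n}{b}\leadsto Z$ with $n\in\mathbb{N}$. The frame for $G=\sign{\bar n}{b}$ and $H=\{G\}$ refutes the $n$-th law and validates all the others. So distinct sets of these laws give distinct logics.

\medskip\noindent\emph{Codes.} Fix a machine. The \emph{value} of a message is the number of its outermost applications of $\suc$. The messages of value $0$ are the instances of finitely many \emph{zero patterns}: the names, $(X,X')$, and $\sign{X}{c}$ for $c\neq a$. Write $\langle M_0,\dots,M_k\rangle$ for a right-nested pair. A \emph{code} is a message $\sign{\langle M_0,\dots,M_k\rangle}{b}$. It denotes the configuration formed by the values of the $M_i$. It is \emph{standard} when each $M_i$ has the form $\bar n$. A standard code $G$ has $\sig_a(G)=\{G\}$.

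Call a message $\sign{N}{c}$ with $c\neq a$ \emph{final} when it is not the code of a non-halting configuration. The final messages are the instances of finitely many \emph{final patterns}:
\begin{itemize}
\item $\sign{X}{c}$ with $c\notin\{a,b\}$;
\item $\sign{\langle X_0,\dots,X_{j-1},T\rangle}{b}$ with $0\le j<k$, where $T$ is a name or some $\sign{X}{c}$;
\item $\sign{\langle\suc^h(X_0),X_1,\dots,X_k\rangle}{b}$.
\end{itemize}
For the instruction at $l$, acting on counter $i$, form the following \emph{step pairs} $(T,T')$ of code patterns. Component $0$ is $\suc^l(O)$ in $T$, for any zero pattern $O$, and is the numeral of the target label in $T'$. Component $i$ changes from $X_i$ to $\suc(X_i)$ for an increment, and from $\suc(X_i)$ to $X_i$ for a decrement. For a successful zero test, it is one and the same zero pattern in $T$ and $T'$. Each other component $j$ is $X_j$ in both. Different components use different metavariables.

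Every non-final code is an instance of the left side of a step pair. The corresponding instance of the right side codes the next configuration, and is standard if the given code is.

Let $\Gamma$ consist of proof extension for the agents other than $a$, and of the following laws, where $Y,Z$ are fresh:
\begin{enumerate}
\item[(i)] $N\leadsto Z$, with one tuple $N$ listing each non-empty set of names;
\item[(ii)] $(Y,T)\leadsto T'$ for each step pair $(T,T')$;
\item[(iii)] $(Y,T)\leadsto Z$ for each final pattern $T$.
\end{enumerate}

\noindent\emph{Halting runs.} Suppose that $G_0\in\sig_a(M)$ is final or codes a configuration from which the machine halts. We derive $M\leadsto M'$ in $L_0\oplus\Gamma$, for any $M'$. Step pairs lead through $G_0,\dots,G_m$ to a final $G_m$. Put $M_0:=M$ and $M_{j+1}:=(M_j,G_{j+1})$. As $G_j$ is a subterm of $M_j$, the proofs $M_j$ and $(M_j,G_j)$ are interchangeable. So (ii), (iii), and bitonicity yield
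\[
(\pf{M_j}{\phi}{a}{\C})\to\pf{M_{j+1}}{\phi}{a}{\C}\quad(j<m),\qquad
(\pf{M_m}{\phi}{a}{\C})\to\pf{(M_m,M')}{\phi}{a}{\C}.
\]
As $M$ is a subterm of $M_m$, the proof $(M_m,M')$ is interchangeable with $((M,M'),M_m)$. Now $\FR$ yields $M\leadsto M'$.

\medskip\noindent\emph{Infinite runs.} Let $G_0,G_1,\dots$ be the standard codes of an infinite run, and let $H$ be the set of them. No instance of a left side of (i) or (iii) is in $\F(G_0,H)$. If an instance $(M,G)$ of a left side of (ii) is in $\F(G_0,H)$, then $G$ is some $G_j$ and the right side is $G_{j+1}$. So the extended message is again in $\F(G_0,H)$. By \eqref{eq:valid}, the pruned frame validates $L_0\oplus\Gamma$. It refutes
\begin{equation}\label{eq:test}
(\pf{G_0}{\bot}{a}{\emptyset})\to\pf{(G_0,\sign{a}{b})}{\bot}{a}{\emptyset},
\end{equation}
because $\sign{a}{b}$ is not a code.

\medskip\noindent\emph{Claims 2 and 3.} Suppose that the machine is mortal. Then $M\leadsto M'$ is derivable whenever $\sig_a(M)\neq\emptyset$. If $\sig_a(M)=\emptyset$, then $M$ is interchangeable with a tuple of names and (i) applies. So $L_0\oplus\Gamma=\LiP$. If the machine is not mortal, some LiP-theorem \eqref{eq:test} is underivable. Lemma~\ref{lem:mortal} thus gives $\Pi^0_2$-hardness. The problem is in $\Pi^0_2$, since it asks whether every instance of proof extension has a derivation.

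Finally, for a standard code $G_0$, formula \eqref{eq:test} is derivable iff the machine halts from the configuration denoted by $G_0$. A machine with an undecidable halting problem gives Claim~3.
\end{proof}

\begin{corollary}[Inadequacy for finite data bases]
The logic $\LiiP\oplus\FR$, and continuum many other logics below $\LiP$, are incomplete for their frames with finite data bases.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:finite}, these frames validate LiP. Apply Theorem~\ref{thm:collapse}.1.
\end{proof}

\section{Deducible laws}\label{sec:laws}
\begin{definition}[Deducible laws]
A \emph{law} $\Phi/\psi$ consists of a finite set $\Phi$ of formula schemas and a formula schema $\psi$. It is \emph{deducible} in a logic $L$ when, for every instantiation $\tau$ of its metavariables, $\tau\Phi\subseteq L$ implies $\tau\psi\in L$.
\end{definition}

Thus a law is deducible when all its instances stand in the relation $\vdash_L$ of \cite[Proposition~1]{LiiP}. The customary name for such a law is an \emph{admissible rule}.

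Fix a two-counter machine, started in $(0,0,0)$. Whether it halts is a $\Sigma^0_1$-complete question \cite{Minsky}. We associate with the machine a schema $\Theta$ in two formula metavariables $x,y$. It has two versions, according to the choice of a pair $(p,q)$:
\begin{itemize}
\item in the \emph{atomic} version, $p:=\kn{a}{\sign{a}{b}}$ and $q:=\kn{a}{\sign{b}{b}}$;
\item in the \emph{pure} version, $p:=x$ and $q:=y$.
\end{itemize}

\begin{definition}[The machine schema]
Let $\chi_0(x,y),\dots,\chi_3(x,y)$ be the four \emph{colours} $x\land y$, $x\land\neg y$, $\neg x\land y$, $\neg x\land\neg y$. For $i\in\{1,2,3\}$, let $J_i:=\{0,1,2,3\}\setminus\{i\}$.
\begin{itemize}
\item The \emph{markers} are $\mu_j:=\blacksquare\chi_j(p,q)$ for $j\le3$. The \emph{regions} are
\[
\gamma:=\bigwedge_{j\le3}\Diamond\mu_j,\qquad
\rho_i:=\neg\Diamond\mu_i\land\bigwedge_{j\in J_i}\Diamond\mu_j\quad(i=1,2,3).
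\]
They are pairwise incompatible. Put $\rho:=\gamma\lor\rho_1\lor\rho_2$.
\item An \emph{$i$-triple} is a family $\alpha=(\alpha_j)_{j\in J_i}$ of formulas. Define $i$-triples $\alpha^+$ and $\alpha'$, each with pairwise incompatible components, by
\[
\alpha^+_j:=\neg\Diamond\alpha_j\land\bigwedge_{k\in J_i\setminus\{j\}}\Diamond\alpha_k,
\qquad\alpha'_j:=\rho_i\land\alpha^+_j.
\]
\item The \emph{numerals} are the $i$-triples $\nu^i(0):=(((\mu_j)_{j\in J_i})^+)'$ and $\nu^i(n+1):=\nu^i(n)'$. For $i=1,2$, the \emph{variable triple} $\xi^i$ has components $\xi^i_j:=\rho_i\land\chi_j(x,y)$.
\item For an $i$-triple $\alpha$, put $\is(\alpha):=(\bigwedge_{j\in J_i}\Diamond\alpha'_j)\land\neg\bigwedge_{j\in J_i}\Diamond\alpha''_j$. For a label $l$, a $1$-triple $\alpha$, and a $2$-triple $\beta$, put
\[
E_l(\alpha,\beta):=\blacklozenge\bigl(\gamma\land\is(\alpha)\land\is(\beta)\land\is(\nu^3(l))\bigr).
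\]
\item $\mathrm{Ax}$ is the conjunction of $\neg E_h(\xi^1,\xi^2)$ and the clauses of all instructions. An increment of counter $1$ at $l$ has the clause
\[
E_l(\xi^1,\xi^2)\to E_{l'}((\xi^1)',\xi^2).
\]
A test of counter $1$ at $l$ has the two clauses
\[
E_l((\xi^1)',\xi^2)\to E_{l'}(\xi^1,\xi^2),\qquad
E_l(\nu^1(0),\xi^2)\to E_{l''}(\nu^1(0),\xi^2).
\]
The clauses for counter $2$ are symmetric.
\end{itemize}
Finally,
\[
\Theta:=\bigl(\gamma\land\blacksquare(\rho\to E_0(\nu^1(0),\nu^2(0)))\land\mathrm{Ax}\bigr)
\to\bigl(x\land\blacklozenge(\gamma\land\blacksquare(\gamma\to\neg x))\bigr).
\]
\end{definition}

The antecedent describes a run that never halts. If the machine does halt, a suitable instance exposes a failing clause, provided that the relevant states agree on which configurations are present. The consequent lets that instance signal disagreement. It is false whenever all $\gamma$-states in reach can reach one another.

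\begin{lemma}[Halting]\label{lem:halt}
If the machine halts, then in either version there is an instantiation $\sigma$ with $\sigma\Theta\in\LiiP$ and $(\sigma\gamma\leftrightarrow\gamma)\in\LiiP$. Here $x,y$ also serve as ordinary variables, and $\sigma x,\sigma y$ are built from $x,y,p,q$ by Boolean connectives, $\Box$, and $\blacksquare$.
\end{lemma}

\begin{lemma}[Non-halting]\label{lem:nonhalt}
Suppose that the machine does not halt. In either version, let $\tau$ be any instantiation, and take a model with states $e_0,\dots,e_3$ such that $e_j$ satisfies $\tau\mu_j$. Then $\tau\Theta$ fails at some state of a model obtained from it by grafting.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Non-enumerability of deducible laws]\label{thm:laws}\
\begin{enumerate}
\item Let $\LiiP\subseteq L\subseteq\LiP$. The atomic law $\Theta/\bot$ is deducible in $L$ if and only if the machine does not halt.
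\item Let $L$ be $\LiiP$ or $\LiP$. The pure law $\Theta/\neg\gamma$ is deducible in $L$ if and only if the machine does not halt.
\end{enumerate}
So in each case the set of deducible laws is $\Pi^0_1$-hard, and hence not recursively enumerable.
\end{theorem}
\begin{proof}
For 1, if the machine halts, then $\sigma\Theta\in L$ by Lemma~\ref{lem:halt}, whereas $\bot\notin L$. Suppose that it does not halt. By \eqref{eq:sig}, the four static states $D\subseteq\{\sign{a}{b},\sign{b}{b}\}$ satisfy the four markers, one each. Grafting preserves persistence, so by Lemma~\ref{lem:nonhalt} no instance of $\Theta$ belongs to LiP.

For 2, note that $\neg\gamma\notin\LiP$: give four static states four different colours and graft a state that sees them all. If the machine halts, Lemma~\ref{lem:halt} therefore gives $\sigma\Theta\in L$ and $\sigma\neg\gamma\notin L$. Suppose that it does not halt, and let $\tau\neg\gamma\notin L$. Some state of the canonical model of $L$ satisfies $\tau\gamma$, so that model has states $e_j$ satisfying $\tau\mu_j$. Its grafts validate $L$. By Lemma~\ref{lem:nonhalt}, $\tau\Theta\notin L$.
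\end{proof}

The hardness does not come from theoremhood in the fragment used.

\begin{corollary}[Nested preorders]\label{cor:nested}
The bimodal logic of two preorders, one contained in the other, is decidable. Admissibility of its parameter-free rules in two variables is undecidable.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:graft}, any two nested preorders on a set $W$ are the relations of seeing and reaching on the new states of a persistent frame. So this logic is the common fragment of LiiP and LiP over ordinary variables, $\Box$, and $\blacksquare$. The instantiation of Lemma~\ref{lem:halt} stays in the fragment, so Theorem~\ref{thm:laws}.2 holds for it.

Decidability follows by filtration through subformulas. Let one class reach another when all $\blacksquare$-subformulas true in the first are true in the second, and see it when this also holds for the $\Box$-subformulas.
\end{proof}

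\begin{proposition}[One agent]\label{prop:one}
If $\A=\{a\}$, then $\LiiP=\LiP$ is a notational variant of $\mathrm{S4}$, and its deducible laws are decidable.
\end{proposition}
\begin{proof}
Every message is in $\cl_a(\emptyset)$. So all atoms $\kn{a}{M}$ are valid, and by F2 the relations do not depend on the message. They do not depend on the community either: F1 gives one inclusion, and F5 with F3 gives the other. A frame is thus a single preorder, and every preorder gives a persistent frame. Now use Fact~\ref{fact:adequacy} and Rybakov's theorem that admissibility in S4 is decidable \cite{Rybakov}.
\end{proof}

\section{Conclusion}
We have established the limits listed in Section~\ref{sec:contribution}. Although one schema separates instant from persistent proofs, with two agents neither the finite sets of schemas that can replace it nor the deducible laws of the two logics can be enumerated. We leave open whether Theorem~\ref{thm:laws}.2 holds with one metavariable, and whether the problem of Theorem~\ref{thm:collapse}.2 becomes decidable when $\FR$ is dropped.

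We close with related work. Undecidable modal calculi, continua of logics sharing their frames, and undecidable coincidence problems are classical, going back to Thomason, Blok, and Chagrov; see \cite{CZ}. Whether two finitely axiomatised logics with finitely many modalities coincide is, however, a $\Sigma^0_1$ question. Theorem~\ref{thm:collapse} lies a level higher because schemas over messages can cover proof extension by case distinction, with a different derivation for each message.

Admissibility is decidable for the standard transitive unimodal logics, even with parameters \cite{Rybakov,Jerabek}. Chagrov constructed a decidable logic for which it is not (see \cite{CZ}). Wolter and Zakharyaschev \cite{WZ} proved unifiability, and hence admissibility, undecidable for K and K4 with the universal modality. Our instruction clauses, and the idea of an instance that points at a defect in a simulated run, are adapted from their proof, which in turn uses frames of Chagrov. Pawlowski has recently shown unifiability to be undecidable in K itself \cite{Pawlowski}.

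Theorem~\ref{thm:laws}.1 is a unifiability result of the same kind, but Theorem~\ref{thm:laws}.2 cannot be obtained in that way. An atom-free schema over $\Box$ and $\blacksquare$ has a provable instance exactly when it is satisfiable at a single reflexive state, which is decidable. Moreover, if $\blacksquare$ is made universal, parameter-free admissibility becomes decidable \cite{RybakovU}, in contrast with Corollary~\ref{cor:nested}. Grafting is a relative of the extension properties used to \emph{decide} admissibility \cite{Rybakov,Jerabek}, and ladders of antichains like those in the appendix go back at least to Fine \cite{Fine}.

\appendix
\section{Machine-simulation proofs}\label{app:proofs}
\subsection{Halting}
\begin{proof}[Proof of Lemma~\ref{lem:halt}]
Let the run consist of the configurations $(l_t,n^1_t,n^2_t)$ for $0\le t\le m$, with $l_m=h$. Put
\[
F_t:=E_{l_t}(\nu^1(n^1_t),\nu^2(n^2_t)),\qquad
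\delta_t:=F_t\land\bigwedge_{t<u\le m}\neg F_u,
\]
\[
U:=\bigvee_{t\le m}\bigl(F_t\land\blacklozenge(\gamma\land\neg F_t)\bigr).
\]
Let $o^i_t:=n^i_t-1$ if the step from time $t$ decrements counter $i$, and $o^i_t:=n^i_t$ otherwise. We define $\sigma x$ and $\sigma y$ by prescribing the colour of the pair $(\sigma x,\sigma y)$.
\begin{itemize}
\item Where $\rho_i$ holds, for $i=1,2$, the colour is $j\in J_i$ if $\bigvee_t(\delta_t\land\nu^i(o^i_t)_j)$ holds, and is $i$ if there is no such $j$.
\item Where $\gamma$ holds, the colour is $0$ if $U$ holds and $3$ otherwise. So $\sigma x$ agrees with $U$ there.
\item Where $\rho$ fails, the colour is that of $(x,y)$.
\end{itemize}
The cases are exhaustive and exclusive, so $\sigma x$ and $\sigma y$ can be written as Boolean combinations of the formulas involved. By Fact~\ref{fact:adequacy}, it suffices to argue in an arbitrary model.

\medskip\noindent\emph{Step 1: $\sigma\mu_j$ is equivalent to $\mu_j$.} This is trivial in the atomic version, so consider the pure one. Suppose that $s$ satisfies $\mu_j$. Then every state reached from $s$ satisfies $\mu_j$ and no other marker. None of them satisfies $\rho$, so all keep their colour, and $s$ satisfies $\sigma\mu_j$.

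Conversely, let $s$ satisfy $\sigma\mu_j$. If $s$ reached a $\rho$-state, it would reach a $\mu_k$-state with $k\neq j$. By the first part, that state has colour $k$ under $\sigma$, a contradiction. So all states reached from $s$ keep their colour, and $s$ satisfies $\mu_j$.

Consequently, up to equivalence, $\sigma$ fixes the regions, the numerals, and the formulas $F_t$. In particular it fixes $\gamma$.

\medskip
Now let $w$ satisfy the antecedent of $\sigma\Theta$. For any state $s$, let $F(s)$ be the set of $t$ such that $F_t$ holds at $s$. Each $F_t$ begins with $\blacklozenge$, so $F(s')\subseteq F(s)$ whenever $s$ reaches $s'$.

\medskip\noindent\emph{Step 2: $U$ holds at $w$.} Suppose not. Then $F(v)=F(w)$ for every $\gamma$-state $v$ reached from $w$. Let $s$ be a $\rho$-state reached from $w$. By the antecedent, $s$ satisfies $F_0$, and so it reaches a $\gamma$-state $v$. Hence
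\[
F(w)=F(v)\subseteq F(s)\subseteq F(w).
\]
Since $w$ is itself a $\rho$-state, $0\in F(w)$. Put $t:=\max F(w)$. Then $\delta_t$ holds at every $\rho$-state reached from $w$.

It follows that $\sigma\xi^i$ and $\nu^i(o^i_t)$ agree componentwise at all states reached from $w$. Inside $\rho_i$ this is the definition of $\sigma$, and outside $\rho_i$ all components are false. These states are closed under seeing and reaching. So, in evaluating $\sigma\mathrm{Ax}$ at $w$, we may replace $\sigma\xi^i$ by $\nu^i(o^i_t)$.

If $t=m$, the conjunct $\neg E_h(\xi^1,\xi^2)$ becomes $\neg F_m$. If $t<m$, the clause for the step from time $t$ becomes $F_t\to F_{t+1}$. Either contradicts $t=\max F(w)$.

\medskip\noindent\emph{Step 3: the consequent holds at $w$.} By Step~2, $\sigma x$ holds at $w$. Among the $\gamma$-states reached from $w$, choose $v$ with $F(v)$ minimal under inclusion. All $\gamma$-states reached from $v$ have the same set $F(v)$. So none of them satisfies $U$, and none satisfies $\sigma x$. Thus $v$ satisfies $\gamma\land\blacksquare(\gamma\to\neg\sigma x)$, as required.
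\end{proof}

\subsection{Non-halting}
\begin{proof}[Proof of Lemma~\ref{lem:nonhalt}]
All formulas below are understood with $\tau$ applied. The set $W$ of new states contains:
\begin{itemize}
\item a state $(i,n,j)$ for each $i\in\{1,2,3\}$, $n\geq1$, and $j\in J_i$, said to lie on \emph{level} $n$ of \emph{ladder} $i$;
\item a state $w_\kappa$ for each configuration $\kappa$ of the run.
\end{itemize}
Write $(i,0,j)$ for $e_j$. Write $\kappa_1,\kappa_2$ for the counters of $\kappa$, and $\kappa_3$ for its label. Let $\le_0$ be the least transitive relation that is reflexive on $W$ and satisfies
\[
(i,n+1,j)\le_0(i,n,k)\ \text{ for }k\neq j,\qquad
w_\kappa\le_0(i,n,j)\ \text{ for }n\le\kappa_i+3.
\]
Let ${\le_1}:=W\times(W\cup\{e_0,\dots,e_3\})$. Graft, and extend the valuation arbitrarily. From now on we consider only the states reached from new states.

Within a ladder, a state on level $n$ sees only itself on that level, a state on level $n+1$ sees two states of level $n$, and a higher state sees all three. Three pairwise incomparable states of a ladder therefore form a level. Indeed, their levels differ by at most one, and a state is incomparable with just one state of an adjacent level.

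\medskip\noindent\emph{Step 1: regions.} The old states reached from $e_j$ satisfy $\mu_j$ and no other marker. A new state reaches all of $e_0,\dots,e_3$ and so satisfies no marker. Hence $\gamma$ holds exactly at the states $w_\kappa$, and $\rho_i$ holds exactly on the levels $n\geq2$ of ladder $i$.

\medskip\noindent\emph{Step 2: numerals.} Say that an $i$-triple \emph{marks level} $n\geq1$ when, among the states seen from ladder $i$, each component holds at exactly one state, and these three states form level $n$. If $\alpha$ marks level $n$, then $\alpha'$ marks level $n+1$, by the description of the ladder above. The triple $((\mu_j)_{j\in J_i})^+$ marks level $1$. So $\nu^i(n)$ marks level $n+2$.

Say that $\alpha$ \emph{has value} $n\geq0$ when $\alpha'$ marks level $n+3$. Then $\nu^i(n)$ has value $n$. If $\alpha$ has value $n$, then $\alpha'$ has value $n+1$. Moreover, $\is(\alpha)$ then holds at $w_\kappa$ iff $w_\kappa$ sees level $n+3$ but not level $n+4$ of ladder $i$, that is, iff $\kappa_i=n$.

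Consequently, if $\alpha$ and $\beta$ have values $n_1$ and $n_2$, then $E_l(\alpha,\beta)$ holds at a new state iff $(l,n_1,n_2)$ occurs in the run.

\medskip\noindent\emph{Step 3: variable triples.} Let $\alpha=\xi^i$. We claim that either $\alpha$ has a value, or both $\is(\alpha)$ and $\is(\alpha')$ are false everywhere.

If some $\alpha'_j$ holds nowhere, then neither does $\alpha''_k$ for $k\neq j$, and the second alternative holds. Otherwise choose, for each $j\in J_i$, a state $s_j$ satisfying $\alpha'_j$. These states lie in ladder $i$. For $k\neq j$, the state $s_k$ sees an $\alpha_j$-state and $s_j$ does not. So $s_j$ does not see $s_k$, and the three states form a level.

This is true for every choice of the $s_j$, and two states of a level determine the third. Hence $\alpha'$ marks that level. The components of $\alpha$ are pairwise incompatible and imply $\rho_i$, so $s_j$ sees two distinct $\rho_i$-states. The level is therefore at least $3$, and $\alpha$ has a value.

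\medskip\noindent\emph{Step 4: refutation.} Let $w:=w_{(0,0,0)}$, and consider a conjunct of $\mathrm{Ax}$. If it mentions a variable triple without a value, then by Step~3 its antecedent, or the formula that it negates, is false at $w$. Otherwise, by Step~2, it says that a certain halting configuration is not in the run, or that if a certain configuration is in the run then so is its successor. So $\mathrm{Ax}$ holds at $w$.

All $\rho$-states are new, and they satisfy $E_0(\nu^1(0),\nu^2(0))$. Thus $w$ satisfies the antecedent of $\Theta$. But $w$ is a $\gamma$-state that is reached from every $\gamma$-state. The consequent would make $x$ both true and false at $w$, so it fails.
\end{proof}
\end{document}
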